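# A Short Proof of the Bernstein-von Mises Theorem for Quasi-Likelihood with Unknown Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-likelihood allows a Bayesian analysis to start from a mean function and a variance function alone, but it offers no way to learn the dispersion parameter. Linero (2024) proposed drawing the dispersion from a pseudo-likelihood inside a Gibbs sampler, and showed that the stationary distribution satisfies a Bernstein-von Mises theorem even though the two updates are incompatible. We give a short, self-contained proof of this theorem. After it is divided by its maximum, the quasi-likelihood is nondecreasing in the dispersion, and this yields a two-sided bound on the quasi-posterior. The upper bound shows that the dispersion concentrates. The lower bound gives both the existence of the stationary distribution and its normal limit. No earlier Bernstein-von Mises theorem is used, and one of the original assumptions turns out to be unnecessary.

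## 1 Introduction

We study the large-sample behavior of a Bayesian procedure for regression problems in which only the first two moments of the outcome are modeled. The procedure alternates between drawing the regression coefficient $\beta$ from a *quasi-posterior* and drawing the *dispersion parameter* $\phi$ from a distribution built on the standardized residuals. These updates are usually not the conditionals of any joint distribution, so the stationary distribution is known only implicitly. The main theorem of Linero (2024, Theorem 2) states that it is nevertheless asymptotically normal in $\beta$, with the correct variance, and that it concentrates at the true $\phi$.

The obstacle is a circularity: the law of $\beta$ is a mixture over $\phi$, and the law of $\phi$ is a mixture over $\beta$. The original proof handles this in four stages. It first imports a Bernstein-von Mises theorem for fixed $\phi$. It then makes that theorem uniform in $\phi$ using a finite net, Pinsker's inequality, the Hellinger distance, and estimates of normalizing constants. Next it proves the result for an auxiliary sampler started from a fixed point. Finally, it passes to the stationary distribution with a second net argument.

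This paper makes three simplifications.

1. We replace the last three stages by the elementary inequality (3) below. The circularity disappears because one integrable function dominates every rescaled quasi-posterior, whatever the value of $\phi$.
2. We do not import the fixed-$\phi$ theorem. We need only a quadratic limit and a quadratic lower bound for the quasi-deviance, and we prove both. Apart from standard analysis, the only outside result used is Kolmogorov's strong law of large numbers.
3. We remove the assumption on the variance of the quasi-deviance, which is the second half of the original Condition D1.

### 1.1 Notation and Literature Review

The outcomes $Y_1, Y_2, \ldots$ are independent, and the covariates $X_i \in \mathbb R^P$ and weights $\omega_i > 0$ are treated as fixed. Given a link function $g$ and a known variance function $V$, write $\mu_i(\beta) = g^{-1}(X_i^\top\beta)$ and $\mu_i = \mu_i(\beta_0)$. The true parameters $(\beta_0,\phi_0)$ satisfy
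$$
\mathbb E(Y_i) = \mu_i \qquad\text{and}\qquad \operatorname{Var}(Y_i) = \phi_0 V(\mu_i)/\omega_i. \tag{1}
$$
The *quasi-deviance* (Wedderburn, 1974) is $D(y,\mu) = 2\int_\mu^y (y-v)/V(v)\,dv$. We work with
$$
\ell_i(\beta) = \frac{\omega_i}{2}\big[D\{Y_i,\mu_i(\beta)\} - D(Y_i,\mu_i)\big] = \omega_i\int_{\mu_i}^{\mu_i(\beta)}\frac{v-Y_i}{V(v)}\,dv
\qquad\text{and}\qquad L_n = \frac1n\sum_{i=1}^n \ell_i .
$$
The prior density $\pi$ is supported on a closed ball $B$, and the maximum quasi-likelihood estimator $\widehat\beta_n$ is a minimizer of $L_n$ over $B$.

For fixed $\phi$, asymptotic normality of the quasi-posterior was proved by Agnoletto et al. (2025) from the general results of Miller (2021). Hadj-Amar and Jewson (2026) use a plug-in estimate of $\phi$ for variable selection. Ray et al. (2026) and Fujisawa et al. (2026) prove Bernstein-von Mises theorems with a data-dependent temperature. In these works the temperature is a single number computed from the data, so the circularity above does not arise. Incompatible Gibbs samplers for missing data are studied by Liu et al. (2014). The only earlier proof we know of the theorem treated here is that of Linero (2024).

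Several of our steps are borrowed. From Linero (2024) we take the mixture identities in Theorem 1 and the idea of integrating the dispersion update over the local parameter. From Miller (2021) we take the strategy of fixing the data sequence, using third derivatives to obtain uniform convergence, and deriving the Laplace approximation by dominated convergence. We also use Doeblin's minorization argument, the consistency argument of Wald (1949), and the argument of Scheffé (1947). The bound (6) is a local version of the inequality of Glaeser (1963). Each of these is written out where it is needed.

### 1.2 Outline

Section 2 defines the sampler and derives the key inequality. Section 3 states the results, and Section 4 is a brief discussion. Appendix A lists the assumptions and Appendix B contains the complete proofs. Appendix C, which the proofs do not use, examines variants of the smoothness assumption.

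## 2 Dependence on the Dispersion Parameter

One sweep of the *two-step Gibbs sampler* draws $\beta \sim \widetilde\pi_n(\beta\mid\phi)$ and then $\phi\sim\gamma_n(\phi\mid\beta)$, where
$$
\widetilde\pi_n(\beta\mid\phi) \propto \pi(\beta)\,e^{-nL_n(\beta)/\phi}
\qquad\text{and}\qquad
\gamma_n(\phi\mid\beta)\propto \phi^{-n/2-1}e^{-n\widehat\phi_n(\beta)/(2\phi)}\,1(a\le\phi\le b). \tag{2}
$$
Here $\widehat\phi_n(\beta) = n^{-1}\sum_{i=1}^n\omega_i\{Y_i-\mu_i(\beta)\}^2/V\{\mu_i(\beta)\}$ is the moment estimator of $\phi$, and $\gamma_n$ is an inverse gamma density truncated to $[a,b]$.

In terms of the local parameter $h=\sqrt n(\beta-\widehat\beta_n)$, define for every $\phi>0$
$$
f_n^\phi(h) = \pi(\widehat\beta_n+h/\sqrt n)\,\exp\left[-\frac{n\{L_n(\widehat\beta_n+h/\sqrt n)-L_n(\widehat\beta_n)\}}{\phi}\right]
\qquad\text{and}\qquad Z_n^\phi=\int f_n^\phi(h)\,dh .
$$
The density of $h$ under $\widetilde\pi_n(\cdot\mid\phi)$ is $q_n^\phi=f_n^\phi/Z_n^\phi$. The quantity in braces is nonnegative wherever the prior is positive, so both $f_n^\phi(h)$ and $Z_n^\phi$ are nondecreasing in $\phi$. Hence
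$$
\frac{f_n^s(h)}{Z_n^t}\;\le\; q_n^\phi(h)\;\le\;\frac{f_n^t(h)}{Z_n^s}
\qquad\text{whenever } 0<s\le\phi\le t. \tag{3}
$$
The outer terms do not involve $\phi$, so we can integrate (3) against a mixing distribution that we do not know.

## 3 Theoretical Properties

The two theorems below are Theorems 1 and 2 of Linero (2024). Their conditions are listed in Appendix A. The first identifies the distribution under study.

**Theorem 1.** *Under Conditions P and A, the two-step Gibbs sampler has exactly one stationary distribution. Its density is $\widetilde\pi_n(\beta)\,\gamma_n(\phi\mid\beta)$, and its marginals satisfy*
$$
\widetilde\pi_n(\beta)=\int\widetilde\pi_n(\beta\mid\phi)\,m_n(\phi)\,d\phi
\qquad\text{and}\qquad
m_n(\phi)=\int\gamma_n(\phi\mid\beta)\,\widetilde\pi_n(\beta)\,d\beta. \tag{4}
$$

The second is the main result. The matrix $H$ is the limiting information defined in Condition D3.

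**Theorem 2.** *Under Conditions P, A, F, D1–D4, and G, almost surely*
$$
\int\big|\widetilde\pi_n(\beta)-N(\beta\mid\widehat\beta_n,\;\phi_0\,n^{-1}H^{-1})\big|\,d\beta\to0,
$$
*and $m_n$ converges in distribution to the point mass at $\phi_0$.*

The proof applies (3) twice. The upper bound with $[s,t]=[a,b]$ keeps $\beta$ within order $n^{-1/2}$ of $\widehat\beta_n$, which forces $m_n$ to concentrate. The lower bound, with $s$ and $t$ close to $\phi_0$, then identifies the limit.

*Remark 1.* The covariance in Theorem 2 is the asymptotic covariance of $\widehat\beta_n$. Indeed, the proof of Lemma 1 gives $0=\nabla L_n(\widehat\beta_n)=\nabla L_n(\beta_0)+\{H+o(1)\}(\widehat\beta_n-\beta_0)$ and $n\operatorname{Var}\{\nabla L_n(\beta_0)\}\to\phi_0H$. Up to a term that vanishes in probability, $\sqrt n(\widehat\beta_n-\beta_0)$ is therefore a centered vector whose covariance tends to $\phi_0H^{-1}$.

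*Remark 2.* The concentration step uses only that the law of $\beta$ is some mixture of the $\widetilde\pi_n(\cdot\mid\phi)$ over $[a,b]$. The same proof therefore covers the state of the chain after any number $j_n\ge2$ of sweeps, from any starting values in $[a,b]$, including values that depend on the data.

## 4 Discussion

Incompatibility of the two updates causes no difficulty once (3) is available. The inverse gamma form plays a small role as well. The proof needs only that the update lies in $[a,b]$ and that it concentrates at $\phi_0$ when $\beta=\widehat\beta_n+h/\sqrt n$ with $h$ fixed.

Our argument shares the limitations of the original theorem: $\beta$ is finite dimensional, it is sampled exactly, and both parameters have compact ranges. Removing the truncation of $\phi$ would require another idea, since the upper bound in (3) degenerates as $s\to0$ or $t\to\infty$.

## Appendix A: Assumptions

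We keep the labels of Linero (2024). Norms of derivatives are operator norms.

**Condition P.** The link $g$ is continuous and strictly increasing. On all of $\mathbb R$, the function $V\circ g^{-1}$ is continuous and positive and $D\{Y_i,g^{-1}(\cdot)\}$ is finite.

**Condition A.** The prior vanishes outside $B=\{\beta:\|\beta\|\le R\}$, and its restriction to $B$ is continuous and positive. The dispersion is updated as in (2), with $0<a<b<\infty$.

**Condition F.** The $Y_i$ are independent and satisfy (1), with $\phi_0\in[a,b]$. The prior is continuous and positive at $\beta_0$, so $\beta_0$ is interior to $B$.

**Condition D.**

- **D1.** For each $\beta\in B$, the average $n^{-1}\sum_{i=1}^n\omega_i\,\mathbb E D\{Y_i,\mu_i(\beta)\}$ has a finite limit $D_\infty(\beta)$.
- **D2.** There is a constant $M$ such that, almost surely, every $\ell_i$ is $C^3$ on $B$ with $\|\nabla^3\ell_i\|\le M$.
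- **D3.** With $W_i=\omega_i/\{g'(\mu_i)^2V(\mu_i)\}$, the matrix $n^{-1}\sum_{i=1}^nW_iX_iX_i^\top$ has a positive definite limit $H$.
- **D4.** The point $\beta_0$ is the unique minimizer of $D_\infty$ on $B$.

**Condition G.** Almost surely, $\widehat\phi_n(\widehat\beta_n+h/\sqrt n)\to\phi_0$ for all $h\in\mathbb R^P$.

We have dropped the variance clause of the original D1 and made three conventions explicit.

First, the requirement $\phi_0\in[a,b]$ is stated in Remark 2 of Linero (2024) and is used in the proof there.

Second, the original statement does not give the set over which $\widehat\beta_n$ is a minimizer. Taking it to be $B$ loses nothing. A normal distribution centered outside $B$ gives $B$ mass at most $1/2$, so the conclusion can hold for an unconstrained minimizer only if that minimizer eventually lies in $B$.

Third, the original D2 does not display the weights, whereas we include them in $\ell_i$. For bounded weights, the unweighted bound implies ours. For unrestricted weights, the unweighted bound is not enough for the theorem to be true, as Appendix C shows.

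## Appendix B: Theoretical Results

### B.1 Existence of the Stationary Distribution

*Proof of Theorem 1.* Since $L_n$ is continuous on $B$, the minimizer $\widehat\beta_n$ exists and $\alpha=Z_n^a/Z_n^b$ lies in $(0,1]$. After one sweep the chain is in $B\times[a,b]$. On this set, the lower bound in (3) shows that the transition density satisfies
$$
\widetilde\pi_n(\beta'\mid\phi)\,\gamma_n(\phi'\mid\beta')\;\ge\;\alpha\,\widetilde\pi_n(\beta'\mid a)\,\gamma_n(\phi'\mid\beta').
$$
The right side is $\alpha$ times a probability density that does not depend on the current state. A sweep therefore contracts total variation distance by the factor $1-\alpha$, and so it has exactly one fixed point among probability measures.

Let $m_n$ be the $\phi$-marginal of the fixed point. Applying one sweep shows that the fixed point has density $\{\int\widetilde\pi_n(\beta'\mid\phi)\,m_n(d\phi)\}\,\gamma_n(\phi'\mid\beta')$. Taking marginals gives (4). ∎

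### B.2 Bernstein-von Mises Theorem

We first establish the classical facts that we need about $L_n$. They do not involve the sampler.

**Lemma 1.** *Under Conditions P, A, F, and D1–D4, the following hold almost surely:*

*(i) $\widehat\beta_n\to\beta_0$;*

*(ii) $n\{L_n(\widehat\beta_n+h/\sqrt n)-L_n(\widehat\beta_n)\}\to h^\top Hh/2$ for all $h$;*

*(iii) for some $c>0$ and all large $n$, $L_n(\beta)-L_n(\widehat\beta_n)\ge c\|\beta-\widehat\beta_n\|^2$ for all $\beta\in B$.*

*Proof.* **Moments:** Let $\tau_i(\beta)=\int_{\mu_i}^{\mu_i(\beta)}dv/V(v)$ and $\xi_i=\ell_i-\mathbb E\ell_i=-\omega_i(Y_i-\mu_i)\tau_i$. Since $\ell_i$ is affine in the nondegenerate variable $Y_i$, D2 implies that $\tau_i$ and $\mathbb E\ell_i$ are $C^3$ and that expectation commutes with differentiation. In particular, $\|\nabla^3\mathbb E\ell_i\|\le M$ and $\|\nabla^3\xi_i\|\le2M$. From (1) and $\nabla\ell_i(\beta)=\omega_i\{\mu_i(\beta)-Y_i\}\nabla\tau_i(\beta)$ we get
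$$
\mathbb E\nabla\ell_i(\beta_0)=0,\qquad
\mathbb E\nabla^2\ell_i(\beta_0)=W_iX_iX_i^\top,\qquad
\operatorname{Var}\{\nabla\ell_i(\beta_0)\}=\phi_0W_iX_iX_i^\top. \tag{5}
$$

**Strong laws:** Fix $0<r<R-\|\beta_0\|$ and let $\|u\|=r$. The function $\xi_i$ is monotone in $X_i^\top\beta$ and vanishes at $\beta_0$, so $\xi_i(\beta_0+u)\,\xi_i(\beta_0-u)\le0$. Equivalently,
$$
|\xi_i(\beta_0+u)+\xi_i(\beta_0-u)|\le|\xi_i(\beta_0+u)-\xi_i(\beta_0-u)|.
$$
Expanding the four terms to second order, each with remainder at most $Mr^3/3$, gives
$$
|u^\top\nabla^2\xi_i(\beta_0)\,u|\le2r\|\nabla\xi_i(\beta_0)\|+\tfrac43Mr^3. \tag{6}
$$
Thus $\|\nabla^2\xi_i(\beta_0)\|$ is at most a fixed multiple of $U_i=1+\|\nabla\xi_i(\beta_0)\|$. By Taylor's theorem, so is $\sup_B|\xi_i|$.

By (5) and D3 we have $\sum_{i\le n}\mathbb EU_i^2=O(n)$, and summing over dyadic blocks gives $\sum_i\mathbb EU_i^2/i^2<\infty$. Kolmogorov's strong law states that averages of independent centered variables with variances $\sigma_i^2$ tend to zero almost surely when $\sum_i\sigma_i^2/i^2<\infty$. It therefore applies to $\xi_i(\beta)$ and to the entries of $\nabla\xi_i(\beta_0)$ and $\nabla^2\xi_i(\beta_0)$. Together with (5), D1, and D3, it shows that almost surely
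$$
\nabla L_n(\beta_0)\to0,\qquad\nabla^2L_n(\beta_0)\to H,\qquad L_n(\beta)\to L(\beta)\ \text{ for all }\beta\in B\cap\mathbb Q^P, \tag{7}
$$
where $L=\lim\mathbb EL_n=\{D_\infty-D_\infty(\beta_0)\}/2$. Fix a data sequence for which (7) and D2 hold.

**Consistency:** The Hessians $\nabla^2L_n$ are $M$-Lipschitz. By (7), the Hessians and hence the gradients of the $L_n$ are bounded on $B$ uniformly in $n$. The same holds for $\mathbb EL_n$, by (5) and D3. So the $L_n$ and $L$ share a Lipschitz constant, and the convergence on a dense set in (7) is uniform on $B$. By D4 and compactness, along any subsequence,
$$
\beta_n\in B\ \text{ and }\ L_n(\beta_n)-\min_BL_n\to0\qquad\text{imply}\qquad\beta_n\to\beta_0. \tag{8}
$$
Taking $\beta_n=\widehat\beta_n$ proves (i).

**Quadratic behavior:** For large $n$ the point $\widehat\beta_n$ is interior to $B$, so $\nabla L_n(\widehat\beta_n)=0$. If $\beta_n\to\beta_0$, then $\nabla^2L_n\to H$ uniformly on the segment joining $\widehat\beta_n$ to $\beta_n$. Taylor's theorem gives
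$$
L_n(\beta_n)-L_n(\widehat\beta_n)=\tfrac12(\beta_n-\widehat\beta_n)^\top\{H+o(1)\}(\beta_n-\widehat\beta_n), \tag{9}
$$
which proves (ii). If (iii) failed, then along a subsequence there would be points $\beta_n\in B\setminus\{\widehat\beta_n\}$ with $\{L_n(\beta_n)-L_n(\widehat\beta_n)\}/\|\beta_n-\widehat\beta_n\|^2\to0$. Since $B$ is bounded, the numerator would tend to zero, and (8) would give $\beta_n\to\beta_0$. This contradicts (9), because $H$ is positive definite. ∎

*Proof of Theorem 2.* Fix a data sequence for which Lemma 1 and Condition G hold. For each fixed $\phi>0$, the lemma gives
$$
f_n^\phi(h)\to f^\phi(h):=\pi(\beta_0)\,e^{-h^\top Hh/(2\phi)}
\qquad\text{and, for large } n,\qquad
f_n^\phi(h)\le\|\pi\|_\infty\,e^{-c\|h\|^2/\phi}.
$$
By dominated convergence, $Z_n^\phi\to Z^\phi:=\int f^\phi$, which is a positive multiple of $\phi^{P/2}$. By (4), the stationary density of $h$ is $q_n=\int q_n^\phi\,m_n(\phi)\,d\phi$. Fix $0<s<\phi_0<t$, let $T=[a,b]\setminus(s,t)$, and write $m_n(T)$ for the mass of $T$ under $m_n$.

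**One dispersion update:** Fix $h$, and let $\rho_n(h)$ be the mass of $T$ under $\gamma_n(\cdot\mid\widehat\beta_n+h/\sqrt n)$. On $[a,b]$ this density is proportional to $\phi^{-1}e^{-nk_n(\phi)/2}$, where
$$
k_n(\phi)=\log\phi+\widehat\phi_n(\widehat\beta_n+h/\sqrt n)/\phi.
$$
By Condition G, $k_n$ converges uniformly on $[a,b]$ to $\log\phi+\phi_0/\phi$, which is continuous and uniquely minimized at $\phi_0\notin T$. As $T$ is compact, there are $\delta>0$ and an interval $J\subseteq[a,b]$ of positive length, containing $\phi_0$, such that $\inf_Tk_n\ge\sup_Jk_n+\delta$ for large $n$. Comparing the integrals over $T$ and $J$ gives $\rho_n(h)=O(e^{-n\delta/2})\to0$.

**Upper bound:** By (3), $q_n\le f_n^b/Z_n^a$. Since $0\le\rho_n\le1$, identity (4) and dominated convergence give
$$
m_n(T)=\int\rho_n(h)\,q_n(h)\,dh\le\frac{\|\pi\|_\infty}{Z_n^a}\int\rho_n(h)\,e^{-c\|h\|^2/b}\,dh\to0.
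$$
Because $s$ and $t$ were arbitrary, $m_n$ converges in distribution to the point mass at $\phi_0$.

**Lower bound:** By (3) again, for every $h$,
$$
q_n(h)\ge\{1-m_n(T)\}\,\frac{f_n^s(h)}{Z_n^t}\to\frac{f^s(h)}{Z^t}.
$$
Letting $s\uparrow\phi_0$ and $t\downarrow\phi_0$ gives $\liminf_nq_n\ge q$, where $q=f^{\phi_0}/Z^{\phi_0}$ is the $N(0,\phi_0H^{-1})$ density. Both $q_n$ and $q$ integrate to one, and $(q-q_n)^+\le q$, so
$$
\int|q_n-q|\,dh=2\int(q-q_n)^+\,dh\to0.
$$
The substitution $\beta=\widehat\beta_n+h/\sqrt n$ completes the proof. ∎

## Appendix C: Variants of Condition D2

**Random bounds.** Let $M_i=\sup_B\|\nabla^3\ell_i\|$. Condition D2 can be weakened to $\sum_{i\le n}\mathbb EM_i^2=O(n)$. In the proof of Lemma 1, take $U_i=M_i+\mathbb EM_i+\|\nabla\xi_i(\beta_0)\|$. The Lipschitz constants $n^{-1}\sum_{i\le n}M_i$ of the Hessians $\nabla^2L_n$ have bounded means, and they are almost surely bounded by the same strong law. The rest is unchanged.

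**A bound on the average only.** Suppose that the bound in D2 is replaced by $\|\nabla^3L_n\|\le M$, the form used by Miller (2021). This follows from an unweighted bound whenever $\sum_{i\le n}\omega_i=O(n)$. Theorem 2 still holds if the variance clause of D1 is kept, in Kolmogorov's form $\sum_i\omega_i^2\operatorname{Var}[D\{Y_i,\mu_i(\beta)\}]/i^2<\infty$.

Indeed, $\Delta_n=L_n-\mathbb EL_n$ then tends to zero almost surely at each point of $B$. Adding and subtracting the expansions of $\Delta_n(\beta_0\pm u)$ shows that, almost surely, for all small $u\in\mathbb Q^P$,
$$
\limsup_n\,\max\left\{|u^\top\nabla\Delta_n(\beta_0)|,\ \tfrac12|u^\top\nabla^2\Delta_n(\beta_0)\,u|\right\}\le M\|u\|^3/3.
$$
Replacing $u$ by $u/j$ and letting $j\to\infty$ yields (7). After (7), our proofs use only the bound on $\nabla^3L_n$.

**The weights cannot be ignored.** The following example has unbounded weights. It satisfies every condition, with D2 imposed on the unweighted quasi-deviance, yet the conclusion of Theorem 2 fails.

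Take $P=1$, $V\equiv1$, $\beta_0=\phi_0=1$, $[a,b]=[1,2]$, and a uniform prior on $B=[-2,2]$. Let $g^{-1}(\psi)=\psi^7+\psi^8\sin(1/\psi)$, with $g^{-1}(0)=0$. This function is $C^3$, and its derivative $\psi^6\{7+8\psi\sin(1/\psi)-\cos(1/\psi)\}$ is positive for $\psi\ne0$. Choose $0<X_i\le2^{-i}$ with $\cos(1/X_i)=-1$. Set $\omega_i=X_i^{-14}$ and $Y_i=X_i^7(1+\epsilon_i)$, where the $\epsilon_i$ are independent and uniform with mean $0$ and variance $1$.

The unweighted third derivatives are uniformly bounded, and $W_iX_i^2=64$, so $H=64$. Uniformly on $B$,
$$
\omega_iD\{Y_i,\mu_i(\beta)\}=(1+\epsilon_i-\beta^7)^2+O(2^{-i}).
$$
These terms are bounded, and their average $\widehat\phi_n(\beta)$ converges uniformly to $1+(1-\beta^7)^2$ almost surely. This gives D1 (including the variance clause), D4, and G.

Let $\beta_n^*=(1+n^{-1}\sum_{i\le n}\epsilon_i)^{1/7}$, which tends to $1$, and now put $h=\sqrt n(\beta-\beta_n^*)$. Up to a constant in $\beta$ and a uniformly bounded error, $2nL_n(\beta)$ equals $n\{\beta^7-(\beta_n^*)^7\}^2$. This expression tends to $49h^2$ and is at least $h^2/16$ for large $n$. Since $\phi\in[1,2]$, the stationary density of $h$ has lower limit at least $\kappa e^{-49h^2/2}$ for some $\kappa>0$.

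If the conclusion of Theorem 2 held, a subsequence of these densities would converge almost everywhere either to zero or to a normal density with variance $1/64$. Both alternatives violate the lower bound for large $|h|$.
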